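# Exact Fredholm Neural Networks of finite depth on non-ellipsoidal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Potential Fredholm Neural Network (PFNN) solves the Dirichlet problem by performing one relaxed fixed-point step for the double layer equation in each hidden layer. On an ellipsoid, suitable relaxation parameters make finitely many layers exact for polynomial boundary data. We ask whether finite depth can be exact on other domains. For linear data in the plane, exactness with one layer forces an ellipse. We show that this rigidity fails from two layers on. A perturbation of the exterior conformal map of the disc is tangent to a family of domains of bounded exact depth if and only if it is a rational function. Moreover, the depth can be prescribed arbitrarily, and so can the layers, up to one small scaling parameter. Equivalently, there are strictly convex analytic inclusions whose polarization tensor is a rational function of the contrast, with prescribed resonance strengths and prescribed ratios between the resonances. In every dimension $d\ge3$, we construct convex non-ellipsoidal domains of every exact depth $M\ge2$, for linear data and for a constant source.

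## 1 Introduction

A growing part of scientific machine learning builds neural networks from iterative numerical schemes, so that the weights have a mathematical meaning (see, e.g., [4]). The Fredholm Neural Networks of Georgiou, Siettos and Yannacopoulos [6] unroll the Krasnosel'skii–Mann iteration for an integral equation. In [7], the same authors apply this construction to the double layer equation and obtain the PFNN for forward and inverse elliptic problems. Their error bounds have two parts, one due to quadrature and one due to finite depth.

The examples in [7] are posed on a disc and a spheroid, where the second error can be removed entirely. Ellipsoidal harmonics are eigenfunctions of the double layer operator [20], and each layer can be tuned to annihilate one eigenspace. Hence polynomial boundary data need only finitely many layers. This suggests a question: *are ellipsoids the only domains on which a network of finite depth is exact for the simplest data?*

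Several known results point towards rigidity. Exactness of one layer for a linear datum is Eshelby's uniformity property. It characterizes ellipses in the plane [21], and ellipsoids when uniformity is required for all applied fields [13, 17]. (A single field does not suffice for $d\ge3$ [17].) The planar double layer operator has finite rank only on the disc [23]. The closest result is due to Griesmaier and Hanke [9]. They proved that a simply connected planar domain is an ellipse if and only if its polarization tensor is rational in the contrast, with at most two poles whose residues satisfy an algebraic constraint.

In the direction of design, resonances have been fitted by shape optimization [1] and computed asymptotically for special algebraic domains [3]. Prescribed rational responses can be realized by composite microstructures [19]. Very recently, Ammari and Colbrook [2] used weighted Hankel matrices to control finitely many eigenvalues near the disc. Exactness asks for something different: all but finitely many eigenfunctions of a single domain must decouple from the datum, which is an infinite system of conditions.

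Here we solve this system and answer the question in the negative.

- We determine all directions in which domains of bounded exact depth branch from the disc. They are the rational functions (Theorem 3.3). This is a nonlinear counterpart of Kronecker's theorem on Hankel matrices of finite rank.
- Every finitely supported probability measure, after a sufficiently small dilation, is the resonance measure of a strictly convex analytic domain (Theorem 3.6).
- For $d\ge3$, every exact depth $M\ge2$ occurs on non-ellipsoidal domains, also for the Poisson equation with a constant source (Theorem 3.7).
- There are non-elliptical domains on which two layers are exact for all linear data (Theorem 4.2). Hence the constraint on the residues in [9] cannot be dropped.

To our knowledge, these are the first simply connected planar domains other than ellipses that are shown to have a rational polarization tensor.

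Section 2 collects the preliminaries and Section 3 contains the constructions. Section 4 treats two-layer examples and finite width. We conclude in Section 5. Appendix A solves the inverse spectral problem for weighted Hankel operators that is needed in Section 3.2.

## 2 Mathematical Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain with connected $C^{2,\alpha}$ boundary, $0<\alpha<1$, and outer normal $n$. The fundamental solution $\Phi$ satisfies $\Delta\Phi=\delta$. We write $\mathcal N$, $S$ and $D$ for the volume, single layer and double layer potentials, and set
$$P\beta(x)=2\int_{\partial\Omega}\beta(y)\frac{\partial\Phi}{\partial n_y}(x,y)\,d\sigma_y,\qquad x\in\partial\Omega .$$
Then $P1=1$, and the interior trace of $D\beta$ is $\frac12(I+P)\beta$. The operator $P$ is self-adjoint for an equivalent inner product on $H^{1/2}(\partial\Omega)$, with spectrum in $(-1,1]$ (see [14]). For $\ell_\zeta(x)=\zeta\cdot x$, Green's formula gives $\ell_\zeta=D\ell_\zeta+\zeta\cdot\nabla\mathcal N1$ in $\Omega$. Therefore
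$$(I-P)\ell_\zeta=2\,\zeta\cdot\nabla\mathcal N1\quad\text{on }\partial\Omega.\tag{1}$$

### 2.1 Fredholm Neural Networks

Consider $\Delta u=\psi$ in $\Omega$, $u=f$ on $\partial\Omega$, with smooth data, and let $g=2(f-\mathcal N\psi)|_{\partial\Omega}$. The PFNN with *schedule* $\kappa_1,\dots,\kappa_M$ computes
$$\beta_0=0,\qquad \beta_m=(1-\kappa_m)\beta_{m-1}+\kappa_m(g-P\beta_{m-1}),\qquad u_M=D\beta_M+\mathcal N\psi .$$
We count only the $M$ fixed-point layers, and we evaluate integrals exactly until Section 4.2. We allow all real $\kappa_m$ and indicate when they lie in the range $(0,1)$ used in [7].

The output satisfies $\Delta u_M=\psi$, and induction gives
$$f-u_M|_{\partial\Omega}=\frac12\prod_{m=1}^M\big(I-\kappa_m(I+P)\big)g.\tag{2}$$

**Definition 2.1.** The *exact depth* of the data $(f,\psi)$ on $\Omega$ is the least $M$ for which some schedule gives $u_M=u$. It is infinite if there is no such $M$. A *linear datum* is a pair $(\ell_\zeta,0)$ with $|\zeta|=1$.

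By (2), the exact depth equals $M<\infty$ if and only if $g$ is a sum of $M$ eigenfunctions of $P$ with distinct eigenvalues $\mu_1,\dots,\mu_M$. The shortest exact schedule is then $\kappa_m=1/(1+\mu_m)$, up to order.

### 2.2 Potential Theory in the plane

Identify $\mathbb R^2$ with $\mathbb C$. We translate and dilate planar domains so that the exterior conformal map is
$$\Psi(w)=w+a(w),\qquad a(w)=\sum_{n\ge1}a_nw^{-n},\qquad |w|\ge1,$$
and we use $\Psi$ to identify $\partial\Omega$ with the unit circle. Let $\mathcal D$ be the Hilbert space of series $\xi=\sum_{n\ge1}\xi_nw^{-n}$ with $\langle\xi,\eta\rangle=\sum n\,\xi_n\overline{\eta_n}$, and let $e=1/w$. The domain is an ellipse (possibly a disc) exactly when $a\in\mathbb Ce$.

The Grunsky coefficients and the Grunsky operator are defined by
$$\log\frac{\Psi(w)-\Psi(v)}{w-v}=-\sum_{m,n\ge1}\gamma_{mn}w^{-m}v^{-n},\qquad T_a\xi=\sum_{m,n\ge1}n\gamma_{mn}\overline{\xi_n}\,w^{-m}.$$
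The operator $T=T_a$ is antilinear on $\mathcal D$ and has norm less than one [12, 22]. It satisfies $\langle T\xi,\eta\rangle=\langle T\eta,\xi\rangle$, so it is self-adjoint for $\operatorname{Re}\langle\cdot,\cdot\rangle$. For $|\zeta|=1$, let $\nu_\zeta$ be its spectral measure at the vector $\zeta e$.

The polarization tensor of an inclusion $\Omega$ of conductivity $k$ is the symmetric matrix
$$\mathsf A_{ij}(\lambda)=2\int_{\partial\Omega}n_i\,(\lambda-P)^{-1}x_j\,d\sigma,\qquad \lambda=\frac{k+1}{k-1}.$$
Its poles are the plasmon resonances that a uniform field can excite. The next lemma restates known relations (see [9, 12, 22]) in this notation.

**Lemma 2.2.** *We have $P\operatorname{Re}\xi=\operatorname{Re}T\xi$ and $\ell_\zeta=\operatorname{Re}\,(I+T)(\zeta e)$. Moreover,*
$$\zeta\cdot\mathsf A(\lambda)\zeta=2\pi\int\frac{1-t^2}{\lambda-t}\,d\nu_\zeta(t),\qquad|\Omega|=\pi\int(1-t^2)\,d\nu_\zeta(t).\tag{3}$$
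*The exact depth of $\ell_\zeta$ is the cardinality of $\operatorname{supp}\nu_\zeta$. It is finite if and only if $\zeta\cdot\mathsf A\zeta$ is rational, and it then equals the number of poles.*

*Proof.* With $v=e^{i\theta}$, the kernel of $P$ with respect to $d\theta$ is
$$\frac1\pi\,\partial_\theta\arg\big(\Psi(v)-\Psi(w)\big)=\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{m,n} n\gamma_{mn}w^{-m}v^{-n}\Big).$$
Hence $Pv^n=n\sum_m\gamma_{mn}w^{-m}$, which gives the first identity.

Letting $v\to\infty$ in the definition of $\gamma_{mn}$ gives $\gamma_{m1}=a_m$, that is, $Te=a$. Thus
$$\ell_\zeta=\operatorname{Re}(\bar\zeta\Psi)=\operatorname{Re}(\zeta e+\bar\zeta a)=\operatorname{Re}\,(I+T)(\zeta e).$$
Finally, $(\zeta\cdot n)\,d\sigma=\operatorname{Re}(\bar\zeta w\Psi')\,d\theta$ for $w=e^{i\theta}$. By Parseval's identity,
$$\int_{\partial\Omega}(\zeta\cdot n)\operatorname{Re}\xi\,d\sigma=\pi\operatorname{Re}\langle\xi,(I-T)(\zeta e)\rangle .$$
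Taking $\xi=(\lambda-T)^{-1}(I+T)(\zeta e)$ for real $|\lambda|>1$, and then $\xi=(I+T)(\zeta e)$, gives (3). The last assertions follow because $I+T$ is invertible and $1-t^2>0$ on the spectrum. ∎

In particular, depth one means that $T(\zeta e)=\bar\zeta a$ is a multiple of $e$, so $\Omega$ is an ellipse.

### 2.3 Contractive divisors

Let $A^2$ be the Bergman space of the unit disc $\mathbb D$, with normalized area measure. The map
$$\xi\mapsto\xi^\sharp(w)=\sum_{n\ge1}n\,\overline{\xi_n}\,w^{n-1}$$
is an antilinear isometry of $\mathcal D$ onto $A^2$. We use two results of Hedenmalm.

**Theorem 2.3** ([10]; see also [11, Chapter 3]).

(i) *If $G\in A^2$ has norm one and $G\perp w^kG$ for all $k\ge1$, then $\|Gp\|\ge\|p\|$ for every polynomial $p$.*

(ii) *If $Q$ is a polynomial with all its zeros in $\mathbb D$, then a nonzero element of $QA^2\ominus wQA^2$ has the same zeros in $\mathbb D$ as $Q$, with the same multiplicities.*

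## 3 Methodology: Exact Potential Fredholm Neural Networks

By Lemma 2.2, we need planar domains for which $e$ lies in a finite-dimensional invariant subspace of $T$. Near the disc, $T$ is a Hankel operator to first order, and a rational symbol provides such a subspace. We show that the effect of all higher-order terms can be cancelled by correcting the shape.

### 3.1 Construction of the planar domains

Let $[\,\cdot\,]_-$ denote the part of a Laurent series with negative powers. For $\phi=\sum_{n\ge1}\phi_nw^{-n}$, set
$$H_\phi\xi=\sum_{m,n\ge1}n\,\phi_{m+n-1}\overline{\xi_n}\,w^{-m}=[\phi\,\xi^\sharp]_- .$$
For real $\varepsilon\neq0$ let $\mathcal T(\varepsilon,\phi)=\varepsilon^{-1}T_{\varepsilon\phi}$, and let $\mathcal T(0,\phi)=H_\phi$. Given $R>1$, let $X$ and $X_1$ be the Banach spaces of series $\xi\in\mathcal D$ with the norms $\sum R^n|\xi_n|$ and $\sum(1+n)|\xi_n|$, respectively.

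**Lemma 3.1.** (i) *The map $\mathcal T$ is real analytic on a neighbourhood of $\{0\}\times X$ in $\mathbb R\times X$, with values in the bounded antilinear operators on $X$. For $\phi$ in a bounded subset of $X$ and small $\varepsilon$, the function $w+\varepsilon\phi$ is the exterior map of a strictly convex domain with analytic boundary.*

(ii) *If $\varepsilon_k\to0$ and $\phi^{(k)}\to\phi$ in $C^3(\partial\mathbb D)$, then $\mathcal T(\varepsilon_k,\phi^{(k)})\to H_\phi$ in operator norm on $X_1$.*

*Proof.* Let $\Theta_\phi=\sum_{m,n\ge1}\phi_{m+n-1}w^{-m}v^{-n}$. The difference quotient of $w+\varepsilon\phi$ is $1-\varepsilon\Theta_\phi$. Hence the generating function of $\varepsilon^{-1}\gamma_{mn}$ is
$$\sum_{j\ge1}\varepsilon^{j-1}\Theta_\phi^{\,j}/j.\tag{4}$$
Double series $\sum c_{mn}w^{-m}v^{-n}$ form a Banach algebra under the norm $\sum R^m|c_{mn}|$, and $\|\Theta_\phi\|\le\frac R{R-1}\|\phi\|_X$. Each such series defines a bounded operator on $X$, because
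$$\Big\|\sum_{m,n} nc_{mn}\overline{\xi_n}\,w^{-m}\Big\|_X\le\Big(\sum_{m,n} R^m|c_{mn}|\Big)\sup_n n|\xi_n| .$$
So (4) proves analyticity. For small $\varepsilon$, the difference quotient does not vanish on $|w|,|v|\ge1$. The image of the circle is then an analytic Jordan curve with curvature close to one.

For (ii), replace $R^m$ by the submultiplicative weight $1+m$. Then $\|\Theta_\phi\|\le 2\sum n^2|\phi_n|\le C\|\phi\|_{C^3}$, and the same argument applies. ∎

A *rational symbol* is a nonzero rational function $\phi$ that vanishes at infinity and has all its poles in $\mathbb D$. Write $w\phi=U/Q$ in lowest terms, with $Q$ monic. We call $N=1+\deg Q$ the *order* of $\phi$. Symbols of order $N$ are topologized by the coefficients of $U$ and $Q$. Order one corresponds to ellipses.

**Proposition 3.2** (Persistence of the invariant subspace). *Let $\mathcal C$ be a compact set of rational symbols of order $N$. There are $R>1$, $\varepsilon_0>0$ and a continuous map*
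$$[-\varepsilon_0,\varepsilon_0]\times\mathcal C\ni(\varepsilon,\phi)\mapsto\phi^\varepsilon\in X,$$
*analytic in $\varepsilon$ and with $\phi^0=\phi$, such that $\mathcal T(\varepsilon,\phi^\varepsilon)$ has an invariant complex subspace $V^\varepsilon\ni e$ of dimension $N$. If $\phi$ has real coefficients, then so do $\phi^\varepsilon$ and some basis of $V^\varepsilon$.*

*Proof.* Choose $R>1$ so that the zeros of all the polynomials $Q$ lie in $|w|<1/R$. All Laurent expansions and contour integrals below are taken on $|w|=1/R$.

*Step 1: the Hankel operator.* With $B$ ranging over polynomials, let
$$V=\Big\{\frac B{wQ}:\deg B<N\Big\},\qquad V'=\Big\{\frac BQ:\deg B<N-1\Big\}\subset V .$$
Note that $e\in V$. For $\eta\in V$ we have $\langle\eta,\xi\rangle=\frac1{2\pi i}\oint\eta\,\xi^\sharp dw$. Thus $\xi\perp V$ if and only if $wQ$ divides $\xi^\sharp$, and $\xi\perp V'$ if and only if $Q$ divides $\xi^\sharp$.

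The function $H_\phi\xi$ is the sum of the principal parts of $U\xi^\sharp/(wQ)$, so it lies in $V$. It is a multiple of $e$ exactly when $U\xi^\sharp/Q$ has no poles. Since $U$ and $Q$ are coprime,
$$H_\phi\xi\in\mathbb Ce\iff\xi\perp V'.$$
Let $\chi$ be a unit vector spanning $V\ominus V'$. Then $H_\phi\chi\in\mathbb Ce$, and $H_\phi$ maps $V'$ bijectively onto a complement of $\mathbb Ce$ in $V$.

*Step 2: the shape correction.* The function $G=\chi^\sharp$ is holomorphic in $|w|<R$ and belongs to $QA^2\ominus wQA^2$. By Theorem 2.3(ii), it has no zeros on $|w|=1/R$. Hence $E\eta=[\eta/G]_-$ is a bounded operator on $X$. As $G$ contains only nonnegative powers,
$$H_{E\eta}\chi=\big[G\,[\eta/G]_-\big]_-=\eta,\qquad\eta\in X.\tag{5}$$

*Step 3: the equation.* Let $\Pi$ be the orthogonal projection onto $V$, which is bounded on $X$, and let $W=(I-\Pi)X$. The unknowns are $\eta\in W$ and a complex-linear map $Z:V\to W$ with $Ze=0$. Consider the antilinear map
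$$F(\varepsilon,\eta,Z)=(I-\Pi-Z\Pi)\,\mathcal T(\varepsilon,\phi+E\eta)\,(I+Z):\ V\to W .$$
The kernel of $I-\Pi-Z\Pi$ is the graph $(I+Z)V$, which contains $e$. So $F=0$ says precisely that this graph is invariant.

The map $F$ is real analytic and $F(0,0,0)=0$. Its derivative in $(\eta,Z)$ at the origin is
$$(\eta,Z)\mapsto\big((I-\Pi)H_{E\eta}-ZH_\phi\big)\big|_V.\tag{6}$$
We claim that (6) is bijective. Let $\Lambda:V\to W$ be antilinear. By (5) and $ZH_\phi\chi=0$, the map in (6) agrees with $\Lambda$ at $\chi$ if and only if $\eta=\Lambda\chi$. Agreement on $V'$ then prescribes $Z$ on $H_\phi V'$. Together with $Ze=0$, this determines exactly one $Z$, by Step 1.

The implicit function theorem now gives a unique small solution $(\eta,Z)$, analytic in $\varepsilon$. Put $\phi^\varepsilon=\phi+E\eta$ and $V^\varepsilon=(I+Z)V$. These do not depend on the phase of $\chi$.

*Step 4: dependence on $\phi$.* Near a fixed symbol with projection $\Pi_0$, the objects $\Pi$, $\chi$ and $E$ can be chosen continuously. The operator $\Pi\Pi_0+(I-\Pi)(I-\Pi_0)$ is invertible, fixes $e$, and carries the spaces $V,W$ of the fixed symbol to those of $\phi$. After this identification, $\phi$ is a continuous parameter in an equation on fixed spaces. Local uniqueness and compactness give continuity and a uniform $\varepsilon_0$.

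If $\phi$ is real, choose $\chi$ real. Conjugation of coefficients is then an isometry that maps solutions to solutions. By uniqueness it fixes $(\eta,Z)$. ∎

We can now describe all directions in which exact networks branch from the disc.

**Theorem 3.3** (Kronecker theorem for PFNNs).

(i) *Let $\phi$ be a rational symbol of order $N$. There is an analytic family of strictly convex domains $\Omega_\varepsilon$ with analytic boundaries and exterior maps*
$$\Psi_\varepsilon=w+\varepsilon\phi+O(\varepsilon^2),$$
*on each of which a single schedule of at most $2N$ layers is exact for all linear data. For $N\ge2$ and small $\varepsilon\ne0$, these domains are not ellipses.*

(ii) *Conversely, let $\Omega_k$ have exterior maps $w+\varepsilon_k\phi^{(k)}$, where $0\ne\varepsilon_k\to0$ and $\phi^{(k)}\to\phi\ne0$ in $C^3(\partial\mathbb D)$. Suppose that on each $\Omega_k$ some linear datum has exact depth at most $M$. Then $\phi$ is a rational symbol.*

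*Proof.* (i) Take $\Psi_\varepsilon=w+\varepsilon\phi^\varepsilon$. The space $V^\varepsilon$ has real dimension $2N$, so $T$ has at most $2N$ eigenvalues on it. By Lemma 2.2, every $\ell_\zeta$ lies in $\operatorname{Re}V^\varepsilon$, and (2) gives the schedule. If $N\ge2$, then $\phi^\varepsilon\notin\mathbb Ce$ for small $\varepsilon$.

(ii) We may assume that the directions $\zeta_k$ of the data converge to some $\zeta$. The vectors $\mathcal T(\varepsilon_k,\phi^{(k)})^j(\zeta_ke)$, $0\le j\le M$, are linearly dependent. By Lemma 3.1(ii), so are the vectors $H_\phi^j(\zeta e)$. Hence
$$V=\operatorname{span}_{\mathbb C}\{H_\phi^je:j\ge0\}=\mathbb Ce+H_\phi V$$
is a finite-dimensional subspace of $X_1$.

The map $V\to V/\mathbb Ce$ induced by $H_\phi$ has a nontrivial kernel. So there is a unit vector $\chi\in V$ with $H_\phi\chi\in\mathbb Ce$. The function $G=\chi^\sharp$ has an absolutely convergent Taylor series, and $[\phi G]_-\in\mathbb Ce$. Therefore $w\phi G$ agrees on the unit circle with a function $G_1$ that is holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$.

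For $j\ge1$, define $\chi^{(j)}\in X_1$ by $(\chi^{(j)})^\sharp=w^jG$. Then $\chi^{(j)}\perp e$ and $H_\phi\chi^{(j)}=[w^{j-1}G_1]_-=0$. By symmetry,
$$\langle H_\phi\xi,\chi^{(j)}\rangle=\langle H_\phi\chi^{(j)},\xi\rangle=0,\qquad\xi\in V .$$
Thus $\chi^{(j)}$ is orthogonal to $V$, and in particular $w^jG\perp G$.

Fix $|w_0|=1$ and apply Theorem 2.3(i) to $p=(1+\overline{w_0}w)^l$. As $l\to\infty$, the probability densities $|p|^2/\|p\|^2$ concentrate at $w_0$, so $|G(w_0)|\ge1$. Consequently $G$ has no zeros on the circle and finitely many in $\mathbb D$. By Morera's theorem, $G_1/(wG)$ continues $\phi$ to a meromorphic function on the sphere with all its poles in $\mathbb D$. ∎

**Remark 3.4.** One more layer, with $\kappa=\frac12$, makes the network in (i) exact for all affine data. On these domains $P$ still has infinite rank for $\varepsilon\neq0$, by [23]. Exactness holds because linear data excite only finitely many of its eigenfunctions.

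### 3.2 The inverse problem: prescribing the layers

We now fix the network and look for a domain on which it is exact. Let $\mathcal M_N$ be the set of probability measures $\sum_{j=1}^Nc_j\delta_{t_j}$ with $t_1<\dots<t_N$ and $c_j>0$. Let $\mathcal P_N$ be the set of functions
$$\phi(w)=\frac1w\Big(b+\sum_{j=1}^{N-1}\frac{\rho_j}{w-p_j}\Big),\qquad b\in\mathbb R,\quad\rho_j>0,\quad-1<p_1<\dots<p_{N-1}<1.\tag{7}$$
In these coordinates, both sets are open convex subsets of $\mathbb R^{2N-1}$. For $N\ge2$, each function (7) is a rational symbol of order $N$. The following proposition solves the linearized problem and is proved in Appendix A.

**Proposition 3.5.** *The spectral measure $\nu(\phi)$ of $H_\phi$ at $e$ defines a continuous map $\nu:\mathcal P_N\to\mathcal M_N$. For every $\nu_*\in\mathcal M_N$, there is a relatively compact open set $O\subset\mathcal P_N$ such that $\nu_*\notin\nu(\partial O)$ and the Brouwer degree $\deg(\nu,O,\nu_*)$ is $\pm1$.*

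**Theorem 3.6** (Realization of prescribed networks). *Let $N\ge2$, let $t_1<\dots<t_N$ be real, and let $c_1,\dots,c_N>0$ have sum one. For every sufficiently small $\varepsilon>0$, there is a strictly convex non-elliptical domain $\Omega$, with analytic boundary and symmetric about the $x_1$-axis, such that*
$$\mathsf A(\lambda)=2|\Omega|\,\operatorname{diag}\Big(\sum_{j=1}^N\frac{c_j}{\lambda-\varepsilon t_j},\ \sum_{j=1}^N\frac{c_j}{\lambda+\varepsilon t_j}\Big).\tag{8}$$
*The datum $x_1$ has exact depth $N$ on $\Omega$, with schedule $\kappa_j=1/(1+\varepsilon t_j)$. If $t_1>0$, then all $\kappa_j$ lie in $(0,1)$.*

*Proof.* Take $O$ from Proposition 3.5 for $\nu_*=\sum c_j\delta_{t_j}$, and apply Proposition 3.2 with $\mathcal C=\overline O$. Let $\nu^\varepsilon(\phi)$ be the spectral measure of $\mathcal T(\varepsilon,\phi^\varepsilon)$ at $e$.

The elements of $V^\varepsilon$ with real coefficients form an invariant real space of dimension $N$ that contains $e$. So $\nu^\varepsilon(\phi)$ is supported on at most $N$ points. Its moments $\langle\mathcal T^je,e\rangle$ are continuous in $(\varepsilon,\phi)$. The $N\times N$ moment determinant is positive at $\varepsilon=0$, and hence for small $\varepsilon$, uniformly on $\overline O$. The measure then has exactly $N$ atoms, whose positions and masses depend continuously on its first $2N$ moments.

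Let $\tilde\nu^\varepsilon(\phi)\in\mathcal M_N$ be the normalization of $(1-\varepsilon^2t^2)\,\nu^\varepsilon(\phi)(dt)$. As $\varepsilon\to0$, we have $\tilde\nu^\varepsilon\to\nu$ uniformly on $\overline O$. By stability of the degree, for each small $\varepsilon$ there is $\phi\in O$ with $\tilde\nu^\varepsilon(\phi)=\nu_*$.

Let $\Omega$ have the exterior map $w+\varepsilon\phi^\varepsilon$. Formula (3) gives the first entry of (8). Since $T(i\xi)=-iT\xi$, the measure $\nu_i$ is the reflection of $\nu_1$, which gives the second entry. The coefficients of $\phi^\varepsilon$ are real, so $\Omega$ is symmetric and $\mathsf A$ is diagonal. The remaining claims follow from Lemmas 2.2 and 3.1, and from $\phi^\varepsilon\notin\mathbb Ce$. ∎

### 3.3 Higher dimensions and the Poisson PDE

For $d\ge3$, the eigenvalues of the ball are nonzero, and they are simple among axisymmetric functions. This allows a more direct construction, which also covers a source term.

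**Theorem 3.7.** *Let $d\ge3$ and $M\ge2$, and consider either of the problems*

(a) $\Delta u=1$ *in $\Omega$, with $u=0$ on $\partial\Omega$;*

(b) $\Delta u=0$ *in $\Omega$, with $u=x_d$ on $\partial\Omega$.*

*There are strictly convex non-ellipsoidal bodies of revolution, arbitrarily $C^{2,\alpha}$-close to the unit ball, on which the problem has exact depth $M$, with all $\kappa_m\in[\frac12,1)$.*

*Proof. Step 1: the setting.* Let $\mathcal Z^+$ and $\mathcal Z^-$ consist of the functions in $C^{2,\alpha}(\mathbb S^{d-1})$ that depend only on $\theta_d$ and are even or odd, respectively. For small $h\in\mathcal Z^+$, let
$$\Omega_h=\{r\theta:0\le r<1+h(\theta)\},$$
and pull boundary functions back to the sphere.

By [16], the pulled-back operators $P_h:C^{2,\alpha}\to C^{2,\alpha}$ and $S_h:C^{1,\alpha}\to C^{2,\alpha}$ are real analytic in $h$. So is the trace of $\mathcal N1$, since the divergence theorem gives $2\mathcal N1(x)=S(y\cdot n)(x)-x\cdot Sn(x)$.

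Let $Y_n=C_n^{(d-2)/2}(\theta_d)$ be the Gegenbauer polynomials. On the sphere,
$$S_0Y_n=-\frac{Y_n}{2n+d-2},\qquad P_0Y_n=\mu_nY_n,\qquad\mu_n=\frac{d-2}{2n+d-2}.$$
Each pair $(\mu_n,Y_n)$ continues analytically to an eigenpair $(\mu_n(h),b_n(h))$ of $P_h$ with the same parity.

*Step 2: the linearizations.* The function $v_h=\mathcal N1-\frac{|x|^2}{2d}+\frac1{2(d-2)}$ is harmonic in $\Omega_h$, and $v_0=0$. Define the analytic maps
$$F_a(h)=\mathcal N1|_{\partial\Omega_h}+\frac1{d(d-2)}\in\mathcal Z^+,\qquad F_b(h)=\tfrac12(\mu_1-P_h)x_d\in\mathcal Z^- .$$
Then $F_a(h)$ is the trace of $v_h+(|x|^2-1)/(2d)$. By (1), $F_b(h)$ is the trace of $\partial_dv_h$.

As $t\to0$, the harmonic functions $v_{th}/t$ converge locally uniformly in the ball to the single layer potential $Sh$. Their pulled-back traces, and those of $\partial_dv_{th}/t$, converge uniformly because $F_a$ and $F_b$ are differentiable. The maximum principle identifies the limits:
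$$F_a'(0)h=\frac hd+S_0h,\qquad F_b'(0)h=\partial_dSh\big|_{\rm int}.$$
The first operator is a compact perturbation of $I/d$. Its eigenvalue $\frac1d-\frac1{2n+d-2}$ vanishes only for $n=1$, so it is invertible on $\mathcal Z^+$.

For the second, let $J\varphi=\partial_dS\varphi|_{\rm ext}$, which is bounded from $\mathcal Z^-$ to $\mathcal Z^+$ by Schauder estimates. The generating function of the Gegenbauer polynomials gives
$$\partial_d(r^{n+1}Y_{n+1})=(n+d-2)\,r^nY_n,\qquad\partial_d(r^{2-d-n}Y_n)=-(n+1)\,r^{1-d-n}Y_{n+1}.$$
Hence $JY_n=\frac{n+1}{2n+d-2}Y_{n+1}$, and $F_b'(0)J$ multiplies $Y_n$ by $-\frac{(n+1)(n+d-2)}{(2n+d-2)(2n+d)}$. In other words,
$$F_b'(0)J=-\tfrac14\big(I+(d-4)S_0\big)\big(I-(d-2)S_0\big)(I-2S_0)^{-1}.$$
Each of the three operators in brackets is an injective compact perturbation of the identity. So $F_b'(0)J$ is invertible on $\mathcal Z^-$.

*Step 3: the domains.* Let $\mathcal I=\{4,6,\dots,2M\}$. For small $\varepsilon\ne0$, the implicit function theorem solves each of the equations
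$$F_a(h)=\varepsilon\sum_{n\in\mathcal I}b_n(h),\qquad\qquad F_b(h)=\varepsilon\sum_{n\in\mathcal I}b_{n-1}(h)\ \text{ with }h=J\varphi .$$
In case (a), we obtain $g=\frac2{d(d-2)}-2\varepsilon\sum_{n\in\mathcal I}b_n(h)$. In case (b), the nonzero function
$$x_d-2\varepsilon\sum_{n\in\mathcal I}\frac{b_{n-1}(h)}{\mu_1-\mu_{n-1}(h)}$$
is an eigenfunction of $P_h$ with eigenvalue $\mu_1$. In both cases, $g$ is a sum of $M$ eigenfunctions with distinct eigenvalues in $(0,1]$. This gives the depth and the range of the $\kappa_m$.

Finally, $h=\varepsilon\sum_{n\in\mathcal I}h_nY_n+O(\varepsilon^2)$ with all $h_n\ne0$. An ellipsoid with the symmetries of $\Omega_h$ has $(1+h)^{-2}\in\operatorname{span}\{Y_0,Y_2\}$. Here the coefficient of $Y_4$ is $-2\varepsilon h_4+O(\varepsilon^2)\ne0$, so $\Omega_h$ is not an ellipsoid. It is strictly convex because $h$ is small in $C^2$. ∎

**Remark 3.8.** In case (a), the restriction $M\ge2$ is necessary. If the positive function $g=-2\mathcal N1$ is an eigenfunction, pairing it with the equilibrium measure shows that its eigenvalue is one. Then $\mathcal N1$ is constant on $\partial\Omega$, which forces $\Omega$ to be a ball by Fraenkel's theorem [5].

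## 4 Examples and Implementation

### 4.1 2D networks with two layers

The first case beyond Eshelby's has a simple physical description, valid at any distance from the disc.

**Proposition 4.1.** *For a convex planar domain, the following are equivalent:*

(i) *one schedule of two layers is exact for all linear data;*

(ii) $T^2e=\mu^2e$*, where $\mu=\|a\|_{\mathcal D}$;*

(iii) *the gravitational field $\nabla\mathcal N1$ has constant length on $\partial\Omega$.*

*Proof.* If (i) holds, then some operator $T^2+c'T+c''$ with real $c',c''$ annihilates both $e$ and $ie$. By antilinearity, $T^2e\pm c'Te+c''e=0$ for both signs. So $T^2e$ is a multiple of $e$, and the factor is $\langle T^2e,e\rangle=\|Te\|^2=\mu^2$. Conversely, (ii) makes the schedule $1/(1+\mu),\,1/(1-\mu)$ exact.

By (1) and Lemma 2.2, we have $2\nabla\mathcal N1=\overline C$ on the boundary, where $C=e-T^2e$. Thus (ii) implies (iii).

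Convexity gives
$$n_x\cdot\nabla\mathcal N1(x)=\frac1{2\pi}\int_\Omega\frac{(x-y)\cdot n_x}{|x-y|^2}\,dy>0,\qquad x\in\partial\Omega.$$
So $C$ has winding number $-1$, and $wC$ has no zeros in $|w|\ge1$ or at infinity. Under (iii), it has constant modulus on the circle and is therefore constant. This is (ii). ∎

Ellipses have these properties, but they are not the only domains that do.

**Theorem 4.2.** *For every $n\ge3$ and small $\varepsilon>0$, there is a strictly convex non-elliptical domain with analytic boundary and $n$-fold rotational symmetry that has the properties of Proposition 4.1. Its exterior map and polarization tensor are*
$$\Psi(w)=w+\frac{\varepsilon}{w^{n-1}}-\frac{n-2}{2}\,\frac{\varepsilon^2}{w^{2n-1}}+O(\varepsilon^3),\qquad\mathsf A(\lambda)=\frac{2\pi(1-\mu^2)\lambda}{\lambda^2-\mu^2}\,I,$$
*where $\mu=\sqrt{n-1}\,\varepsilon+O(\varepsilon^3)$.*

*Proof.* Apply Proposition 3.2 to $\phi=w^{1-n}$. In its proof, $V=\operatorname{span}\{w^{-1},\dots,w^{1-n}\}$, and $E$ is multiplication by a constant multiple of $w^{2-n}$.

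Let $\omega=e^{2\pi i/n}$ and $\mathcal R\xi(w)=\xi(\omega w)$. The definition of the Grunsky coefficients gives $T_{\omega^{-1}\mathcal Ra}=\mathcal RT_a\mathcal R^{-1}$. We also have $\omega^{-1}\mathcal R\phi=\phi$ and $\omega^{-1}\mathcal RE\eta=E(\omega\mathcal R\eta)$. Hence the isometry
$$(\eta,Z)\mapsto(\omega\mathcal R\eta,\ \mathcal RZ\mathcal R^{-1})$$
preserves the equation $F=0$, and so it fixes the unique small solution. It follows that $\Psi(\omega w)=\omega\Psi(w)$, and that $T$ and $Z$ commute with $\mathcal R$.

The eigenvalue $\omega^{-1}$ of $\mathcal R$ on $V^\varepsilon$ is simple, with eigenvector $e$. Since $T^2$ is complex-linear and commutes with $\mathcal R$, we obtain $T^2e=\mu^2e$.

Write $a=\varepsilon\phi+\varepsilon^2\dot\phi+O(\varepsilon^3)$. The series $\dot\phi\in EW$ contains only powers $w^{-k}$ with $k\ge2n-2$, so $H_\phi\dot\phi=0$. The coefficient of $v^{1-n}$ in $\Theta_\phi^2$ is $(n-2)w^{-n-1}$. By (4), the terms of order $\varepsilon^3$ in $Ta=\mu^2e$ give
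$$w^{n-2}\dot\phi+\tfrac{n-2}2\,w^{-n-1}\in\mathbb Ce .$$
Therefore $\dot\phi=-\frac{n-2}2w^{1-2n}$, which gives the expansions of $\Psi$ and $\mu$.

Finally, $\nu_\zeta$ is supported on $\{\pm\mu\}$ and has mean $\operatorname{Re}(\bar\zeta^2a_1)=0$. Formula (3) gives $\mathsf A$. ∎

This tensor has exactly two poles, so the constraint on the residues in [9] is needed. It is also the tensor of the annulus $\mu<|z|<1$, as separation of variables shows. Thus a solid convex particle can have exactly the dipole response of a hollow shell at every contrast.

### 4.2 Networks of finite width

On any of the planar domains constructed above, discretize $P$ by the trapezoidal rule with $N_b$ nodes equally spaced in $\arg w$, and keep the exact schedule. The kernel of $P$ and the finitely many densities $\beta_m$ are analytic. Each quadrature error is therefore $O(\exp(-cN_b))$ for some $c>0$ [15].

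The weight matrices are bounded in the maximum norm, uniformly in $N_b$. By induction over the layers, the last fixed-point layer returns the exact density at the nodes up to an error $O(\exp(-cN_b))$. Any accuracy is thus reached by increasing the width at a fixed depth.

## 5 Conclusions and Discussion

Exactness at finite depth is not special to ellipsoids. In the plane it persists along every rational perturbation of the disc, and along no other smooth perturbation. The depth is arbitrary, and the layers can be prescribed up to one scaling parameter. The same statements hold for the resonances that a uniform field excites in a single convex particle.

The constructions are local. The admissible size of $\varepsilon$ depends on the prescribed data, and we do not claim that resonances near $\pm1$ can be prescribed. It would be interesting to know whether the families of Theorem 4.2 continue to all $\mu\in(0,1)$. We also leave open whether finite exact depth for all harmonic polynomials of degree at most two forces a planar domain to be an ellipse.

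## A Appendix: Solution of the Linearized Inverse Problem

We prove Proposition 3.5 by deforming the Bergman space into the Hardy space.

For $1\le s\le2$, let $\mathcal H_s$ be the real Hilbert space of power series with reproducing kernel $k_p(w)=(1-pw)^{-s}$, $p\in(-1,1)$. We identify it with $\ell^2$ through the normalized monomials. The shift $\Sigma u=wu$ is a contraction on $\mathcal H_s$, and it is an isometry for $s=1$.

For $\phi$ as in (7), let $Q=\prod_j(w-p_j)$, and define
$$L(u)=\frac1{2\pi i}\oint\phi u\,dw=b\,u(0)+\sum_j\rho_j\frac{u(p_j)-u(0)}{p_j},\qquad\langle H_su,v\rangle=L(uv).$$
The quotient means $u'(0)$ if $p_j=0$. In all cases,
$$L(wu)=\sum_j\rho_ju(p_j).\tag{9}$$

The operator $H_s$ is self-adjoint and norm continuous in $(s,\phi)$. By (9), it vanishes on the functions divisible by $wQ$. Their orthogonal complement $V_s$ has dimension $N$, and contains both $1$ and the range of $H_s$. Let $\nu_{[s]}(\phi)$ be the spectral measure of $H_s$ at $1$. On real series, the map $\xi\mapsto\xi^\sharp$ carries $(H_\phi,e)$ to $(H_2,1)$. Hence $\nu_{[2]}=\nu$.

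**Lemma A.1.** *The vector $1$ is cyclic for $H_s$ on $V_s$. Hence $(s,\phi)\mapsto\nu_{[s]}(\phi)$ is a continuous map from $[1,2]\times\mathcal P_N$ to $\mathcal M_N$.*

*Proof.* We first recall Laguerre's rule of signs. If the nonzero sequence $(y_j)$ has $r$ sign changes and $s>0$, then $\sum y_j(1-p_jw)^{-s}$ has at most $r$ zeros in $(-1,1)$, counted with multiplicity. This is clear for $r=0$. Otherwise, choose $q$ between two nodes at which the sign changes. Multiplying by $(1-qw)^s$ and differentiating gives
$$s(1-qw)^{s-1}\sum_jy_j(p_j-q)(1-p_jw)^{-s-1}.$$
The new coefficients have $r-1$ sign changes, so the rule follows by induction and Rolle's theorem.

Suppose that $1$ is not cyclic. Then there is an eigenvector $u\in V_s$, with eigenvalue $\mu$, such that $u(0)=\langle u,1\rangle=0$. Write $u=wv$. By (9),
$$\mu u=\sum_j\rho_jv(p_j)\,k_{p_j}.$$
The numbers $v(p_j)$ are not all zero, since otherwise $wQ$ would divide $u$. Let $r$ be their number of sign changes. Then $v$ has at least $r$ zeros in $(-1,1)$, so the left side has at least $r+1$ zeros, counted with multiplicity. Since $\rho_j>0$, the right side has at most $r$. This is a contradiction.

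Continuity follows from that of the moments. ∎

**Lemma A.2.** *The map in Lemma A.1 is proper.*

*Proof.* Consider a sequence of pairs $(s,\phi)$ whose measures converge in $\mathcal M_N$. By cyclicity, the norms $\|H_s\|$ are bounded by some $C$. Then $|b|=|\langle H_s1,1\rangle|\le C$, and (9) gives
$$\rho_j\|k_{p_j}\|^4\le L(wk_{p_j}^2)=\langle H_s\Sigma k_{p_j},k_{p_j}\rangle\le C\|k_{p_j}\|^2.\tag{10}$$
In particular $\rho_j\le C$. Pass to a subsequence along which $s$, $b$, $\rho_j$ and $p_j$ all converge.

If $p_j$ tends to an interior point, its contribution to $H_s$ converges in norm. Suppose instead that $p_j\to\pm1$. Its contribution is
$$\frac{\rho_j}{p_j}\big(k_{p_j}\otimes k_{p_j}-1\otimes1\big).$$
Here $\|k_{p_j}\|\to\infty$, and $k_{p_j}/\|k_{p_j}\|\to0$ weakly in $\ell^2$. By (10), this contribution tends to zero strongly.

Thus the operators converge strongly to the operator of some element of $\mathcal P_{N'}$, with $N'\le N$. We have $N'<N$ if a pole reaches $\pm1$, two poles merge, or some $\rho_j$ tends to zero. Strong convergence implies convergence of all moments. By Lemma A.1, the limit measure therefore has exactly $N'$ atoms. Hence $N'=N$, and the subsequence converges in $[1,2]\times\mathcal P_N$. ∎

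The next argument comes from the inverse spectral theory of unweighted Hankel operators, due to Megretskii, Peller and Treil [18] and to Gérard and Grellier [8].

**Lemma A.3.** *The map $\nu_{[1]}:\mathcal P_N\to\mathcal M_N$ is a homeomorphism.*

*Proof.* Write $H=H_1$. By cyclicity, the measure determines the triple $(V_1,H,1)$ up to unitary equivalence.

The operator $B=H\Sigma=\Sigma^*H$ has range in $V_1$, and it is nonnegative by (9). Moreover,
$$B^2=H\Sigma\Sigma^*H=H(I-1\otimes1)H .$$
So the triple determines $B|_{V_1}$ as a nonnegative square root. The relations $\Sigma^*1=0$ and $\Sigma^*Hu=Bu$ then determine $\Sigma^*$ as an operator on $V_1=\mathbb R1+HV_1$. Finally,
$$\phi_{k+1}=L(w^k)=\langle\Sigma^{*k}H1,1\rangle,\qquad k\ge0.$$
Hence $\nu_{[1]}$ is injective. By invariance of domain it is an open map, and by Lemma A.2 its image is closed. Since $\mathcal M_N$ is connected, it is a homeomorphism. ∎

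*Proof of Proposition 3.5.* By Lemma A.2, the set of $\phi$ with $\nu_{[s]}(\phi)=\nu_*$ for some $s\in[1,2]$ is compact. Let $O\subset\mathcal P_N$ be a relatively compact open neighbourhood of it. Then $\deg(\nu_{[s]},O,\nu_*)$ is defined and independent of $s$. At $s=1$ it equals $\pm1$, by Lemma A.3. ∎
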